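# The overhead of hybrid quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid quantum memory is a direct sum of matrix algebras, and its shape is the list of their sizes. Kuperberg showed that $N$ copies of a memory $\mathcal A$ embed in $RN+o(N)$ copies of a memory $\mathcal B$, where the optimal rate $R$ is determined by the $p$-norms of the two shapes. Assuming that $\mathcal A$ is non-trivial and $\mathcal B$ is not purely classical, we find the optimal number of copies up to a bounded error. It is $RN+O(1)$, with one exception. If the blocks of $\mathcal A$ all have the same size, those of $\mathcal B$ do not, and the rate is attained at an exponent $1<p<\infty$, then an explicit multiple of $\log N$ must be added. The same formula holds for storage with any fixed positive worst-case fidelity, even with shared randomness.

We also determine when $\mathcal A\otimes\mathcal C$ embeds in $\mathcal B\otimes\mathcal C$ for some auxiliary memory $\mathcal C$, which answers a question of Kuperberg. When the shapes have equal 1-norms, the criterion involves power sums with all real exponents and the $\ell$-adic absolute values of the block sizes.

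## 1. Introduction

A finite memory that holds both classical and quantum information is described by an algebra
$$\mathcal A\cong\bigoplus_k \mathcal M_{\lambda_k},$$
where $\mathcal M_a$ is the algebra of complex $a\times a$ matrices. The summands are the *blocks* of $\mathcal A$, and the partition $\lambda(\mathcal A)$ that lists their sizes is its *shape*. We write $\mathcal A\hookrightarrow\mathcal B$ if there is an injective $*$-homomorphism from $\mathcal A$ to $\mathcal B$, not necessarily unital. In this case $\mathcal B$ can simulate $\mathcal A$ without error.

Kuperberg [11] proved that the following two conditions are equivalent:

- For every rational $\epsilon>0$ there is an $N$ with $\mathcal A^{\otimes N}\hookrightarrow\mathcal B^{\otimes N(1+\epsilon)}$.
- $\|\lambda(\mathcal A)\|_p\le\|\lambda(\mathcal B)\|_p$ for all $p\in[1,\infty]$.

This article is about the margin $\epsilon$. We find how small it can be made, and when it can be removed by borrowing an auxiliary memory.

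Let $m(N)$ be the least $M$ with $\mathcal A^{\otimes N}\hookrightarrow\mathcal B^{\otimes M}$. We assume that $\mathcal B$ has a block of size at least 2, since otherwise the problem is trivial. Kuperberg's theorem gives $m(N)=RN+o(N)$, where
$$R=\max_{1\le p\le\infty}\frac{\log\|\lambda(\mathcal A)\|_p}{\log\|\lambda(\mathcal B)\|_p}.$$
A memory is *rectangular* if all of its blocks have the same size. Call the pair $(\mathcal A,\mathcal B)$ *exceptional* if $\mathcal A$ is rectangular, $\mathcal B$ is not, and the maximum is attained at some $p_0\in(1,\infty)$.

**Theorem 1.1.** *Suppose that $\mathcal A\ne\mathbb C$ and that $\mathcal B$ has a block of size at least 2. If the pair is not exceptional, then*
$$m(N)=RN+O(1).$$
*If it is exceptional, then $p_0$ is unique and*
$$m(N)=RN+\frac{\log N}{2p_0\log\|\lambda(\mathcal B)\|_{p_0}}+O(1).$$

Thus under Kuperberg's norm inequalities there is a fixed $k$ with $\mathcal A^{\otimes N}\hookrightarrow\mathcal B^{\otimes(N+k)}$ for all $N$, unless $R=1$ and the pair is exceptional. Exceptional pairs do occur. Let $\mathcal A=\mathcal M_2\otimes\mathbb C^{16}$ and let $\mathcal B$ have shape $(2,1,1,1,1)$. Since $16\cdot2^p\le(2^p+4)^2$, with equality at $p=2$, we get
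$$m(N)=2N+\tfrac16\log_2N+O(1).$$

Allowing errors saves only a bounded number of copies. The fidelity in the next result is defined in Section 2.2. It is a worst case over blocks, and the encoder and decoder may share randomness but not entanglement.

**Theorem 1.2.** *If $\mathcal A$ can be stored in $\mathcal B$ with fidelity $F\in(0,1]$, then*
$$\mathcal A\hookrightarrow\mathcal B\otimes\mathcal M_{\lceil4/F\rceil}.$$
*Hence, under the hypotheses of Theorem 1.1, the least number of copies of $\mathcal B$ that store $\mathcal A^{\otimes N}$ with fidelity $F$ lies between $m(N)-\lceil\log_2(4/F)\rceil$ and $m(N)$.*

The closest earlier result is due to Delsol, Fawzi, Gao, and Rahaman [4], who extended Kuperberg's theorem to idempotent channels and proved a finite-blocklength converse. At any fixed diamond-norm error less than 1, their results place the number of copies between $RN-O(1)$ and $RN+o(N)$. Theorems 1.1 and 1.2 close this gap. They improve the upper bound for all pairs, and the lower bound for exceptional pairs.

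Our other main result removes the margin entirely. Say that $\mathcal A$ *stably embeds* in $\mathcal B$ if $\mathcal A\otimes\mathcal C\hookrightarrow\mathcal B\otimes\mathcal C$ for some non-zero memory $\mathcal C$. Kuperberg asked when this happens [11, §5]. Kim and Lee [9] showed that it forces strict norm inequalities for $1<p<\infty$ when the shapes differ, and they found a parity obstruction. They also gave a procedure for shapes whose parts are all powers of one number. They left the classification open.

Blocks common to $\mathcal A$ and $\mathcal B$ can be cancelled (Lemma 2.2), and the question is trivial if either memory then vanishes. So we may assume that the shapes have no part in common. For real $p$, a prime $\ell$, and $s,t\ge0$, define
$$Z_{\mathcal A}(p)=\sum_k\lambda_k^p,\qquad Z^\ell_{\mathcal A}(s,t)=\sum_k|\lambda_k|_\ell^{\,s}\,\lambda_k^{-t}.$$
Here $|x|_\ell=\ell^{-v_\ell(x)}$ is the $\ell$-adic absolute value. Let $\mathcal A_\ell$ and $\mathcal B_\ell$ consist of the blocks of $\mathcal A$ and $\mathcal B$ whose sizes have the least valuation $v_\ell$ that occurs in $\mathcal A\oplus\mathcal B$.

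**Theorem 1.3.** *Let $\mathcal A$ and $\mathcal B$ be non-zero memories whose shapes have no part in common.*

*(a) If their 1-norms differ, then $\mathcal A$ stably embeds in $\mathcal B$ if and only if $\|\lambda(\mathcal A)\|_p<\|\lambda(\mathcal B)\|_p$ for all $p\in[1,\infty)$.*

*(b) If their 1-norms agree, then $\mathcal A$ stably embeds in $\mathcal B$ if and only if the following three conditions hold.*

- **(S1)** *For all real $p$,*
$$\frac{Z_{\mathcal B}(p)-Z_{\mathcal A}(p)}{p-1}>0.$$
- **(S2)** *For every prime $\ell$, the ratio $Z^\ell_{\mathcal A}(s,t)/Z^\ell_{\mathcal B}(s,t)$ exceeds 1 for all $s,t\ge0$. For every $t_0>0$, its infimum over $s\ge0$, $t\ge t_0$ also exceeds 1.*
- **(S3)** *For every prime $\ell$ such that $\mathcal A_\ell$ and $\mathcal B_\ell$ have equally many blocks, and for all real $p$,*
$$\frac{Z_{\mathcal B_\ell}(p)-Z_{\mathcal A_\ell}(p)}{p}>0.$$

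*The quotients are read as limits at $p=1$ and $p=0$, respectively.*

Part (a) follows quickly from bulk embedding, and the substance is part (b). Condition (S1) resembles the criterion of Klimesh [10] and Turgut [13] for catalytic majorization. The other two conditions are arithmetic, and they only need to be checked at primes that divide some block size. Section 5 shows that neither can be omitted.

## 2. Memory

### 2.1. Bin packing

An embedding $\mathcal A\hookrightarrow\mathcal B$ exists if and only if the parts of $\lambda(\mathcal A)$ can be packed into bins whose sizes are the parts of $\lambda(\mathcal B)$ [11, §3.1]. It follows that $p$-norms with $p\geq1$ are monotone under embeddings. They are also multiplicative under tensor products. Let $\lambda_{\ge x}$ be the sum of the parts of $\lambda$ that are at least $x$.

**Lemma 2.1** (Kuperberg [11]). *If $\mathcal A\hookrightarrow\mathcal B$, then $\lambda(\mathcal A)_{\ge x}\le\lambda(\mathcal B)_{\ge x}$ for all $x$. If $2\lambda(\mathcal A)_{\ge x}\le\lambda(\mathcal B)_{\ge x}$ for all $x$, then $\mathcal A\hookrightarrow\mathcal B$.*

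*Proof.* The first claim is clear. For the second, insert the blocks in decreasing order. If a block of size $x$ fits nowhere, then every bin of size at least $x$ is more than half filled by blocks of size at least $x$. This contradicts the hypothesis. ∎

**Lemma 2.2.** *$\mathcal A\oplus\mathcal D\hookrightarrow\mathcal B\oplus\mathcal D$ if and only if $\mathcal A\hookrightarrow\mathcal B$.*

*Proof.* One direction is clear. For the other, we may assume that $\mathcal D=\mathcal M_d$. If the extra block is not in the extra bin, exchange it with the contents of that bin. Then discard both. ∎

### 2.2. Fidelity

A *code* for $\mathcal A$ in $\mathcal B$ is a random pair of channels, an encoder from states of $\mathcal A$ to states of $\mathcal B$ and a decoder in the other direction. Prepare the $i$th block of $\mathcal A$ in a maximally entangled state with a reference system, then encode and decode. Let $f_i$ be the overlap of the result with the original state. We say that $\mathcal A$ is *stored with fidelity $F$* if $\mathbb E f_i\ge F$ for every $i$. A code with normalized diamond-norm error at most $1-F$ has this property, and an embedding provides a code with $F=1$.

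*Proof of Theorem 1.2.* We start from the Cauchy–Schwarz estimate in [11, Theorem 4.1]. Let $a_i$ and $b_j$ be the block sizes of $\mathcal A$ and $\mathcal B$, and fix one value of the shared randomness. The encoder and decoder have Kraus operators $X_{ij\alpha}:\mathbb C^{a_i}\to\mathbb C^{b_j}$ and $Y_{ij\gamma}:\mathbb C^{b_j}\to\mathbb C^{a_i}$. Put
$$x_{ij}=\sum_\alpha\operatorname{Tr}X_{ij\alpha}^*X_{ij\alpha},\qquad y_{ij}=\sum_\gamma\operatorname{Tr}Y_{ij\gamma}^*Y_{ij\gamma}.$$
Trace preservation gives $\sum_jx_{ij}=a_i$ and $\sum_iy_{ij}=b_j$. Therefore
$$a_if_i=\frac1{a_i}\sum_{j,\alpha,\gamma}|\operatorname{Tr}Y_{ij\gamma}X_{ij\alpha}|^2\le\frac1{a_i}\sum_jx_{ij}y_{ij}\le y_{i,j(i)},$$
where $j(i)$ maximizes $y_{ij}$.

If $a_i\ge x$ and $f_i\ge F/2$, then $b_{j(i)}\ge Fx/2$. Summing over these $i$ gives
$$\sum_{a_i\ge x}a_if_i\,\mathbf 1_{f_i\ge F/2}\le\lambda(\mathcal B)_{\ge Fx/2}.$$
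The expectation of $f_i\mathbf 1_{f_i\ge F/2}$ is at least $F/2$. So for $K=\lceil4/F\rceil$,
$$2\lambda(\mathcal A)_{\ge x}\le K\lambda(\mathcal B)_{\ge x/K}=\lambda(\mathcal B\otimes\mathcal M_K)_{\ge x},$$
and Lemma 2.1 applies. The last assertion of the theorem follows because $\mathcal M_2\hookrightarrow\mathcal B$. ∎

## 3. Bulk embeddings

### 3.1. Large deviations

As in [11], we compare tails of tensor powers. We need to keep the square-root prefactor of Bahadur and Rao [1], uniformly in the exponent. We can afford to lose a factor $e^{C(1+\beta)}$, since a bounded number of extra copies will repay it.

For a memory of shape $\lambda$, let
$$u=\log\|\lambda\|_\infty,\qquad\Lambda(\beta)=\log\sum_k\lambda_k^{1+\beta},\qquad T^n(x)=(\lambda^{\otimes n})_{\ge e^x}.$$

**Lemma 3.1.** *There is a constant $C$, depending only on $\lambda$, such that the following hold for all $n\ge1$.*

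*(a) For all $\beta>0$ and all $x$, we have $T^n(x)\le e^{n\Lambda(\beta)-\beta x}$.*

*(b) If the memory is not rectangular, then for all $\beta>0$ and all $x$,*
$$T^n(x)\le e^{C(1+\beta)}\,\frac{e^{n\Lambda(\beta)-\beta x}}{1+\beta\sqrt n}.$$

*(c) For every $x<(n-40)u$, there is a $\beta>0$ with*
$$T^n(x)\ge e^{-C(1+\beta)}\,\frac{e^{n\Lambda(\beta)-\beta x}}{1+\beta\sqrt n}.$$

*Proof.* Choose $k$ with probability $\lambda_k^{1+\beta}e^{-\Lambda(\beta)}$, and let $S$ be the sum of $n$ independent copies of $\log\lambda_k$. Then $S$ has mean $n\Lambda'(\beta)$ and variance $\sigma^2=n\Lambda''(\beta)\le nu^2$, and
$$T^n(x)=e^{n\Lambda(\beta)-\beta x}E,\qquad E=\mathbb E\big[e^{-\beta(S-x)}\mathbf 1_{S\ge x}\big].$$
Since $E\le1$, this proves (a).

The summands lie in $[0,u]$, so their third absolute central moment is at most $u\Lambda''(\beta)$. The Berry–Esseen inequality holds with constant 1 [2]. So if $\sigma>0$, the probability that $S$ lies in any given interval is within $2u/\sigma$ of its normal approximation.

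For (b), we cut $[x,\infty)$ into unit intervals, as in [12, Lemma 47]. Each has probability at most $(1+2u)/\sigma$, so
$$E\le\frac{1+2u}{\sigma(1-e^{-\beta})}\le\frac{(1+2u)(1+\beta)}{\beta\sigma}.$$
The variable $\log\lambda_k$ takes two distinct values, each with probability at least $e^{-O(1+\beta)}$. Hence $\Lambda''(\beta)\ge e^{-O(1+\beta)}$, and $E\le e^{O(1+\beta)}/(\beta\sqrt n)$. Together with $E\le1$, this proves (b).

For (c), put $L=40u+1/\beta$. We claim that
$$\mathbb P\big(|S-n\Lambda'(\beta)|\le L\big)\ge\frac1{20(1+\beta u\sqrt n)}.$$
If $\sigma\le L/2$, this follows from Chebyshev's inequality. Otherwise we use the fact that the standard normal density exceeds $1/20$ on $[-2,2]$. The probability is then at least
$$\frac{2L}{20\sigma}-\frac{2u}\sigma\ge\frac L{20\sigma}\ge\frac1{20\beta u\sqrt n},$$
which proves the claim.

The function $\beta\mapsto n\Lambda'(\beta)-L$ is continuous. It tends to $-\infty$ as $\beta\to0$, and to $(n-40)u$ as $\beta\to\infty$. Choose $\beta$ so that its value is $x$. On the event in the claim, $0\le S-x\le2L$, so $e^{-\beta(S-x)}\ge e^{-80u\beta-2}$. This proves (c). ∎

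### 3.2. Overhead

*Proof of Theorem 1.1.* Subscripts indicate the memory. By the definition of $R$,
$$\Delta(\beta):=R\Lambda_{\mathcal B}(\beta)-\Lambda_{\mathcal A}(\beta)\ge0\quad(\beta\ge0),\qquad u_{\mathcal A}\le Ru_{\mathcal B}.$$
The maximum defining $R$ is attained at $p=1+\beta$ exactly when $\Delta(\beta)=0$. It is attained at $p=\infty$ exactly when $u_{\mathcal A}=Ru_{\mathcal B}$. If $\mathcal A$ is rectangular and $\mathcal B$ is not, then $\Delta''>0$, so $p_0$ is unique when it exists.

We begin with the lower bounds. Monotonicity of the norms gives $m(N)\ge RN$. Suppose that the pair is exceptional, and put $\beta_0=p_0-1$, $M=m(N)$, and $x=Nu_{\mathcal A}$. Since $\mathcal A$ is rectangular, Lemmas 2.1 and 3.1(b) give
$$e^{N\Lambda_{\mathcal A}(\beta_0)-\beta_0x}=T_{\mathcal A}^N(x)\le T_{\mathcal B}^M(x)\le O(M^{-1/2})\,e^{M\Lambda_{\mathcal B}(\beta_0)-\beta_0x}.$$
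Thus
$$(M-RN)\Lambda_{\mathcal B}(\beta_0)\ge\tfrac12\log N-O(1).$$
This is the stated lower bound, because $\Lambda_{\mathcal B}(\beta_0)=p_0\log\|\lambda(\mathcal B)\|_{p_0}$.

For the upper bounds, take $N$ large and let $M=RN+k$ be an integer with $40<k\le N$. By Lemma 2.1, it suffices to prove
$$2T_{\mathcal A}^N(x)\le T_{\mathcal B}^M(x)\qquad\text{for all }x\le Nu_{\mathcal A}.\tag{1}$$
Each such $x$ is less than $(M-40)u_{\mathcal B}$, so Lemma 3.1(c) supplies an exponent $\beta>0$ for $\mathcal B$. We bound $T^N_{\mathcal A}(x)$ using the same $\beta$. Note that
$$M\Lambda_{\mathcal B}-N\Lambda_{\mathcal A}=N\Delta+k\Lambda_{\mathcal B},\qquad\Lambda_{\mathcal B}(\beta)\ge(1+\beta)u_{\mathcal B},\qquad u_{\mathcal B}>0.$$
Therefore adding a constant to $k$ absorbs any loss of the form $e^{O(1+\beta)}$. Also $1+\beta\sqrt M\le\sqrt{R+1}\,(1+\beta\sqrt N)$.

If $\mathcal A$ is not rectangular, then the prefactors in Lemma 3.1(b) and (c) cancel up to such a loss. So (1) holds with bounded $k$. If both memories are rectangular, then (1) says that $2\|\lambda(\mathcal A)\|_1^N\le\|\lambda(\mathcal B)\|_1^M$, which is true.

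Finally, suppose that $\mathcal A$ is rectangular and $\mathcal B$ is not. By Lemma 3.1(a) and (c), the choice $k=k_1+O(1)$ works provided that
$$N\Delta(\beta)+k_1\Lambda_{\mathcal B}(\beta)\ge\log(1+\beta\sqrt N)-O(1+\beta)\tag{2}$$
uniformly in $N$ and $\beta>0$. We will use the bound $\log(1+\beta\sqrt N)\le\beta+\frac12\log N$, and $c,c'$ will denote positive constants. There are three cases.

*The maximum is at $p=1$.* Then $\Delta(0)=0$ and $\Delta'(0)\ge0$, so $\Delta(\beta)\ge c\min(\beta^2,1)$. For $\beta\le1$, we have $\log(1+\beta\sqrt N)\le cN\beta^2+O(1)$. For $\beta\ge1$, we have $\frac12\log N\le cN+O(1)$. So (2) holds with $k_1=0$.

*The maximum is at $p=\infty$.* Let $b$ be the largest block size of $\mathcal B$, let $b_j$ run over all of its block sizes, and let $h$ be the number of blocks of $\mathcal A$. Then
$$\Delta(\beta)=R\log\sum_j(b_j/b)^{1+\beta}-\log h.$$
The limit as $\beta\to\infty$ is non-negative, and some $b_j/b$ lies in $[1/b,1)$. Hence $\Delta(\beta)\ge c\,b^{-(1+\beta)}$, and
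$$N\Delta(\beta)\ge\log(N\Delta(\beta))\ge\log N-O(1+\beta).$$
Again (2) holds with $k_1=0$.

*The pair is exceptional.* Take $k_1=\log N/(2\Lambda_{\mathcal B}(\beta_0))$. Since $\Lambda_{\mathcal B}$ is increasing, (2) holds for $\beta\ge\beta_0$. On $[0,\beta_0]$ we have $\Delta(\beta)\ge c(\beta_0-\beta)^2$, and $\Lambda_{\mathcal B}$ is Lipschitz. So on this interval,
$$N\Delta(\beta)+k_1\Lambda_{\mathcal B}(\beta)-\tfrac12\log N\ge cN(\beta_0-\beta)^2-c'(\beta_0-\beta)\log N\ge-\frac{(c'\log N)^2}{4cN}.$$
The right side is bounded, which proves (2). ∎

## 4. Stable embeddings

Let $[x]$ denote the basis element of the group algebra $\mathbb R[\mathbb Q_{>0}]$ that corresponds to $x$. This algebra is an integral domain. We represent a memory by $[\mathcal A]=\sum_k[\lambda_k]$, so that $[\mathcal A\otimes\mathcal C]=[\mathcal A][\mathcal C]$. Put
$$g=[\mathcal A]-[\mathcal B].$$
A *relation* is an element
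$$k=[a_1]+\dots+[a_n]-[b],\qquad a_1+\dots+a_n=b,\quad n\ge2.$$
We write $|k|=[a_1]+\dots+[a_n]+[b]$. A *character* is a homomorphism to the positive reals under multiplication, and we extend it linearly to the group algebra.

### 4.1. Obstructions

*Proof of Theorem 1.3(a).* A packing of $\mathcal A\otimes\mathcal C$ in $\mathcal B\otimes\mathcal C$ must leave some bin unfilled, so the norm inequalities are strict for $1\le p<\infty$.

Conversely, suppose that they are strict. The largest parts of the two shapes differ, so the inequality is strict at $p=\infty$ too. Then $R<1$, and $\mathcal A^{\otimes N}\hookrightarrow\mathcal B^{\otimes N}$ for some $N$ by Theorem 1.1. (The case $\mathcal A=\mathbb C$ is trivial.) Following Duan, Feng, Li, and Ying [5], take
$$\mathcal C=\bigoplus_{i=0}^{N-1}\mathcal A^{\otimes i}\otimes\mathcal B^{\otimes(N-1-i)}.$$
Then $\mathcal A\otimes\mathcal C\cong\mathcal A^{\otimes N}\oplus\mathcal D$ and $\mathcal B\otimes\mathcal C\cong\mathcal B^{\otimes N}\oplus\mathcal D$ for the same $\mathcal D$. ∎

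*Proof of necessity in Theorem 1.3(b).* A packing of $\mathcal A\otimes\mathcal C$ in $\mathcal B\otimes\mathcal C$ fills every bin. So $[\mathcal C]g$ is a sum of relations, and the sum is non-empty because $[\mathcal C]g\ne0$.

For each relation and each real $p$, we have $(b^p-\sum a_i^p)/(p-1)>0$. This includes the limit $\sum a_i\log(b/a_i)$ at $p=1$. Summing and dividing by $Z_{\mathcal C}(p)$ gives (S1).

Next let $\chi(x)=|x|_\ell^sx^{-t}$. In each relation, some $a_i$ has $|a_i|_\ell\ge|b|_\ell$, so that $\chi(b)\le(a_i/b)^t\chi(a_i)$. Since $n\ge2$, it follows that $\chi(k)>0$. Hence $\chi(g)>0$.

For $t\ge t_0$, the same inequality gives $\chi(k)\ge c\max_{\operatorname{supp}k}\chi$ for each of the finitely many relations, with $c>0$ independent of $s$ and $t$. Therefore
$$\chi([\mathcal C])\chi(g)\ge c\max_{\operatorname{supp}([\mathcal C]g)}\chi=c\max_{\operatorname{supp}[\mathcal C]}\chi\cdot\max_{\operatorname{supp}g}\chi.$$
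The equality holds because the $\chi$-leading parts of the two factors have a non-zero product. Every part of $\lambda(\mathcal B)$ lies in the support of $g$. So $\chi(g)\ge c'\chi([\mathcal B])$ with $c'>0$ independent of $s$ and $t$. This proves (S2).

Finally, suppose that $\mathcal A_\ell$ and $\mathcal B_\ell$ have equally many blocks. Let $\mathcal C_\ell$ consist of the blocks of $\mathcal C$ of least valuation. By the ultrametric inequality, each bin of $\mathcal B_\ell\otimes\mathcal C_\ell$ contains a block of $\mathcal A_\ell\otimes\mathcal C_\ell$. The numbers agree, so this is a bijection, and each block is at most as large as its bin. Some block is strictly smaller, because $[\mathcal C_\ell]([\mathcal A_\ell]-[\mathcal B_\ell])\ne0$. Now sum the strictly increasing function $(x^p-1)/p$, or $\log x$ if $p=0$, over both sides. Dividing by $Z_{\mathcal C_\ell}(p)$ gives (S3). ∎

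### 4.2. Places

Fix a finite set $P$ of primes that contains 2, 3, and every prime dividing a block size of $\mathcal A$ or $\mathcal B$. Let $\Gamma\subset\mathbb Q_{>0}$ be the group generated by $P$, and let $U_\ell=\{x\in\Gamma:v_\ell(x)=0\}$. From now on, all relations have their terms in $\Gamma$.

A *place* is a function $\chi:\Gamma\to[0,\infty]$ such that $\chi(1)=1$, $\chi(1/x)=1/\chi(x)$, and $\chi(xy)=\chi(x)\chi(y)$ whenever the product is not $0\cdot\infty$. Examples are $x^p$ for $p\in[-\infty,\infty]$, where the infinite exponents are defined by limits.

**Lemma 4.1.** *Let $U$ be a subgroup of $\Gamma$. An additive function $\psi:U\to\mathbb R$ that is non-negative for $x>1$ equals $c\log x$ for some $c\ge0$. A place that is at least 1 for $x>1$ in $U$ equals $x^p$ on $U$ for some $p\in[0,\infty]$.*

*Proof.* If $x,y>1$ and $x^i\le y^j$, then $i\psi(x)\le j\psi(y)$. So $\psi(x)/\log x$ is constant. Likewise, if a place is finite at one $y>1$, then it is finite at every $x>1$, since $x\le y^j$ for some $j$. In that case we apply the first claim to its logarithm. Otherwise $p=\infty$. ∎

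Call a place *subadditive* if $\sum\chi(a_i/b)\ge1$ for every relation. The next lemma is a version of Ostrowski's theorem without subtraction, and its first paragraph is Ostrowski's argument. A similar mixture of size and $\ell$-adic valuation appears in the study of maximal subsemirings of $\mathbb Q_{>0}$ [8].

**Lemma 4.2.** *A subadditive place is either $x^p$ with $0<p\le1$, or a pointwise limit of characters $|x|_\ell^sx^{-t}$ with $s,t\ge0$ and a fixed $\ell\in P$.*

*Proof.* The relation $n=1+\dots+1$ gives $\chi(n)\le n$ for integers $n\in\Gamma$. Suppose first that $\chi(m)>1$ for some integer $m\in\Gamma$, and let $n>1$ be any integer in $\Gamma$. The base-$n$ expansion writes $m^e$ as a sum of $O(e)$ powers of $n$. Hence
$$\chi(m)^e\le O(e)\max(1,\chi(n))^{e\log m/\log n}.$$
Letting $e\to\infty$ shows that $\chi(n)>1$ and that $\log\chi(m)/\log m\le\log\chi(n)/\log n$. By symmetry, $\chi(x)=x^p$ with $0<p\le1$.

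Now suppose that $\chi\le1$ on the integers in $\Gamma$. We claim that for some $\ell\in P$,
$$\chi(x)\le1\quad\text{whenever }x\ge1\text{ and }v_\ell(x)\ge0.\tag{3}$$
If not, then by taking inverses we find, for each $\ell\in P$, an $x_\ell<1$ with $v_\ell(x_\ell)\le0$ and $\chi(x_\ell)<1$. Passing to powers, we may assume that $\sum x_\ell<1$. Let $\theta=\max\chi(x_\ell)<1$.

The additive group spanned by the $x_\ell$ has a generator whose valuation at every prime is non-positive. So it is $h^{-1}\mathbb Z$ for a positive integer $h$. The integers $y_\ell=hx_\ell$ have greatest common divisor 1, and their sum $Y$ is less than $h$. Choose $c$ so that every integer at least $c$ is a non-negative integer combination of the $y_\ell$. Define $c_0=0$ and $c_{e+1}=Yc_e+c$.

Every integer $n\ge c_e$ is a non-negative integer combination of the degree-$e$ monomials in the $y_\ell$. Indeed, if $n\ge c_{e+1}$, then we can write $n-Yc_e=\sum n_\ell y_\ell$ with $n_\ell\ge0$. Then $n=\sum(c_e+n_\ell)y_\ell$, and induction applies to each coefficient.

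For large $e$ we have $c_e\le ceY^e\le h^e$. So 1 is a non-negative integer combination of the degree-$e$ monomials in the $x_\ell$, with coefficients at most $h^e$. Expand these coefficients in binary. This writes 1 as a sum of $O(e^{|P|})$ elements of $\Gamma$, on each of which $\chi\le\theta^e$. For large $e$ this contradicts subadditivity, so (3) holds.

It remains to approximate $\chi$. Take finitely many $x_i\in\Gamma$ and rational numbers $r_i<\log\chi(x_i)$. It suffices to find $s,t\ge0$ with
$$s\log|x_i|_\ell-t\log x_i\ge r_i\quad\text{for all }i,$$
since upper bounds can be imposed by inverting $x_i$. If there are no such $s$ and $t$, then Farkas's lemma gives a probability vector $(w_i)$ and a rational $\epsilon>0$ with
$$\sum w_i\log x_i\ge0,\qquad\sum w_iv_\ell(x_i)\ge0,\qquad\sum w_ir_i\ge\epsilon.$$
The last two inequalities cut out a rational polytope in the simplex. The first sum is maximized at a vertex of this polytope, so we may take the $w_i$ to be rational. Let $n$ be a common denominator. Then $x=\prod x_i^{nw_i}$ satisfies $x\ge1$, $v_\ell(x)\ge0$, and $\chi(x)\ge e^{n\epsilon}>1$. This contradicts (3). ∎

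### 4.3. Positivity

Let $V=\mathbb R[\Gamma]$, and let $V_+$ be the set of its non-zero elements with non-negative coefficients. Inside the fraction field of $V$, define
$$\mathcal F=\{f/C:f\in V,\ C\in V_+\},\qquad\mathcal O=\{f/C\in\mathcal F:\operatorname{supp}f\subseteq\operatorname{supp}C\}.$$
Both are rings. Let $\mathcal F_+$ and $\mathcal O_+$ consist of the fractions as above in which $f$ has non-negative coefficients. For each $X\in\mathcal O$ there is an $n$ with $n\pm X\in\mathcal O_+$. Let $\mathcal K$ be the set of finite sums of relations with coefficients in $\mathcal F_+$.

**Lemma 4.3.** *If $g\in\mathcal K$, then $\mathcal A$ stably embeds in $\mathcal B$.*

*Proof.* Clearing denominators gives $Cg=\sum c_jk_j$ with $C\in V_+$, relations $k_j$, and real $c_j\ge0$. This is a homogeneous rational linear system in the $c_j$ and the coefficients of $C$. So we may take all of them to be non-negative integers. After multiplying by a suitable $[h]$, we may also assume that all sizes are integers. Then $C=[\mathcal C]$ and $\sum c_jk_j=[\mathcal D]-[\mathcal D']$ for memories with $\mathcal D\hookrightarrow\mathcal D'$. Thus
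$$(\mathcal A\otimes\mathcal C)\oplus\mathcal D\hookrightarrow(\mathcal A\otimes\mathcal C)\oplus\mathcal D'\cong(\mathcal B\otimes\mathcal C)\oplus\mathcal D,$$
and Lemma 2.2 applies. ∎

A *point* is an $\mathbb R$-algebra homomorphism $\rho:\mathcal O\to\mathbb R$ that is non-negative on $\mathcal O_+$. For $x\in\Gamma$, put
$$\xi(x)=\frac{[x]}{1+[x]},\qquad\chi(x)=\frac{\rho(\xi(x))}{\rho(\xi(1/x))}\in[0,\infty].$$
The ratio is defined because $\xi(x)+\xi(1/x)=1$.

Given $C\in V_+$, consider the weights $w_x=\rho([x]/C)$ for $x\in\operatorname{supp}C$. They are non-negative and satisfy $\sum C_xw_x=1$. The identity $[x]\xi(y/x)=[y]\xi(x/y)$ shows that $\chi(y/x)=w_y/w_x$ unless both weights vanish. Taking $C=1+[x]+[xy]$ shows that $\chi$ is a place. Moreover, there is an $x_0\in\operatorname{supp}C$ such that $\chi(x/x_0)$ is finite for all $x\in\operatorname{supp}C$. For every such $x_0$,
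$$\rho(f/C)=\frac{\sum_xf_x\chi(x/x_0)}{\sum_xC_x\chi(x/x_0)}.\tag{4}$$
In particular, $\chi$ determines $\rho$. If characters $\chi_n$ converge pointwise to $\chi$, then $\chi_n(f)/\chi_n(C)\to\rho(f/C)$.

The next lemma adapts the method of pure states on ideals, due to Handelman [7] and to Burgdorf, Scheiderer, and Schweighofer [3]. Passing to a total preorder is also a step in Fritz's Vergleichsstellensätze [6].

**Lemma 4.4.** *Let $J$ be a finitely generated ideal of $\mathcal O$, and let $G\in J\setminus\mathcal K$. Then there are a point $\rho$ and a non-zero linear map $\varphi:J\to\mathbb R$ such that*
$$\varphi(Xf)=\rho(X)\varphi(f)\quad(X\in\mathcal O,\ f\in J),\qquad\varphi(J\cap\mathcal K)\ge0,\qquad\varphi(G)\le0.$$

*Proof.* Call a subset of $\mathcal F$ a *cone* if it is closed under addition and under multiplication by $\mathcal F_+$. The cone $\mathcal K-\mathcal F_+G$ omits $G$, because $(1+X)G\in\mathcal K$ with $X\in\mathcal F_+$ would imply $G\in\mathcal K$. By Zorn's lemma, extend it to a cone $Q$ that is maximal among those omitting $G$.

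Suppose that neither $f$ nor $-f$ lies in $Q$. Then $G=q+Xf=q'-X'f$ with $q,q'\in Q$ and non-zero $X,X'\in\mathcal F_+$. This gives $(X+X')G\in Q$, so $G\in Q$, a contradiction. Therefore $Q$ defines a total preorder $\le$ on $\mathcal F$.

Let $e$ be a largest element among the generators of $J$ and their negatives. Since elements of $\mathcal O$ are bounded, every $f\in J$ satisfies $-ne\le f\le ne$ for some $n$. Also $-e\notin Q$, since otherwise $J\subseteq Q$. Thus
$$\varphi(f)=\sup\{r\in\mathbb R:re\le f\}=\inf\{r\in\mathbb R:f\le re\}$$
is finite and linear, with $\varphi(e)=1$. It is non-negative on $J\cap Q$, which contains $J\cap\mathcal K$ and $-G$.

Put $\rho(X)=\varphi(Xe)$. If $X\in\mathcal O_+$ and $r<\varphi(f)<r'$, then $rXe\le Xf\le r'Xe$. Hence $\varphi(Xf)=\rho(X)\varphi(f)$. This extends to all $X\in\mathcal O$ by linearity. Taking $f=Ye$ shows that $\rho$ is a point. ∎

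### 4.4. Existence

Assume now that the 1-norms agree and that (S1)–(S3) hold. Dividing all block sizes by their greatest common divisor changes neither the hypotheses nor the conclusion. So we assume that the least valuation at every prime is 0. Put
$$G=\frac{[\mathcal A]-[\mathcal B]}{[\mathcal A]+[\mathcal B]}\in\mathcal O.$$
We will apply Lemma 4.4 to an ideal that records where $G$ is forced to vanish.

Let $\rho_0$ be the point given by $[x]\mapsto x$, and let $J_0=\ker\rho_0$. This ideal contains $G$, and it contains $k/|k|$ for every relation $k$.

For $\ell\in P$, the substitution $\pi_\ell([x])=z^{v_\ell(x)}$ maps $\mathcal O$ to rational functions that are regular at $z=0$. Evaluation at $z=0$ gives a point $\rho_\ell$. Its place is 1 on $U_\ell$ and 0 on elements of positive valuation. By (S2) with $t=0$, the polynomial $\pi_\ell(g)$ is positive on $(0,1]$. Therefore
$$\pi_\ell(g)=\gamma_\ell z^{d_\ell}+O(z^{d_\ell+1}),\qquad\gamma_\ell>0.\tag{5}$$
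Call $\ell$ *critical* if $d_\ell>0$. This means exactly that $\mathcal A_\ell$ and $\mathcal B_\ell$ have equally many blocks. For critical $\ell$, let $J_\ell=\{X\in\mathcal O:\pi_\ell(X)=O(z^{d_\ell})\}$. Then
$$G\in J:=J_0\cap\bigcap_{\ell\text{ critical}}J_\ell.$$

**Lemma 4.5.** *The ideal $J_0$ is generated by the elements $([q]-q)/(1+[q])$ with $q\in P$. The ideal $J_\ell$ is generated by $\xi(\ell)^{d_\ell}$ and the elements $([q]-1)/(1+[q])$ with $q\in P\setminus\{\ell\}$. The ideal $J$ is the product of $J_0$ and the $J_\ell$, and so it is finitely generated.*

*Proof.* Let $I\subseteq J_\ell$ be the ideal with the stated generators. Modulo $I$, the element $\xi(\ell)$ is nilpotent, and $\xi(q)=1/2$ for $q\ne\ell$.

Given $X=f/C\in\mathcal O$, rescale $f$ and $C$ so that the support of $C$ consists of integers, one of them prime to $\ell$. Then divide both by a high power of $\prod_q(1+[q])$. The results $\tilde f$ and $\tilde C$ are polynomials in the $\xi(q)$, with $\tilde CX=\tilde f$ and $\rho_\ell(\tilde C)>0$. Modulo $I$, they are polynomials in $\xi(\ell)$, and $\tilde C$ has a non-zero constant term. So $X$ is congruent to a polynomial in $\xi(\ell)$ of degree less than $d_\ell$. Since $\mathcal O/J_\ell\cong\mathbb R[z]/(z^{d_\ell})$, it follows that $I=J_\ell$.

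The same argument works for $J_0$, where the stated generators give $\xi(q)\equiv q/(1+q)$ for every $q$. Each of these ideals lies in exactly one maximal ideal, namely $\ker\rho_0$ or $\ker\rho_\ell$, and these are distinct. So the ideals are pairwise comaximal, and their intersection is their product. ∎

*Proof of sufficiency in Theorem 1.3(b).* By Lemma 4.3, it suffices to show that $G\in\mathcal K$. Suppose not. Take $\rho$ and $\varphi$ from Lemma 4.4, and let $\chi$ be the place of $\rho$. We will prove that $\varphi(G)>0$, which is a contradiction.

Say that $\rho$ *lies over* $\ell$ if $\chi(x)=0$ whenever $v_\ell(x)>0$. A point lies over at most one prime, as one sees by considering $\chi(\ell/\ell')$. For each critical $\ell$ over which $\rho$ does not lie, choose $x_\ell$ with $v_\ell(x_\ell)>0$ and $\chi(x_\ell)>0$. The product $W=\prod\xi(x_\ell)^{d_\ell}\in\mathcal O_+$ belongs to each of these $J_\ell$, and $\rho(W)>0$.

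If $\rho$ lies over a critical prime $\ell$, call a relation $k$ *admissible* when $k/|k|\in J_\ell$. If $\rho$ lies over no critical prime, call every relation admissible. In both cases $Wk/|k|\in J\cap\mathcal K$ for admissible $k$, so
$$\varphi(Wk/|k|)\ge0.\tag{6}$$

When $\rho$ lies over a critical $\ell$, we use the following relations. Take $j\ge d_\ell$ and $r\in U_\ell$ with $r>1$ and $v_\ell(r-1)\ge j$. Let $y=\ell^j/h$, where the integer $h\in U_\ell$ is a multiple of the denominator of $r$. Then $n=(r-1)/y$ is an integer, and
$$k=1+n[y]-[r]\tag{7}$$
is a relation. It is admissible because $\pi_\ell(k/|k|)=nz^j/(2+nz^j)$. We can make $n$ arbitrarily large by increasing $h$. Also, every $r>1$ in $U_\ell$ has a power that satisfies $v_\ell(r^e-1)\ge j$.

**Case 1: $\rho$ is neither $\rho_0$ nor $\rho_\ell$ with $\ell$ critical.** By Lemma 4.5, there is a $w\in J$ with $\rho(w)=1$. Then $\varphi(f)=\varphi(wf)=\varphi(w)\rho(f)$ for $f\in J$. After scaling, $\varphi=\sigma\rho$ on $J$ with $\sigma=\pm1$. By (6), $\sigma\rho(k/|k|)\ge0$ for every admissible $k$. We must show that $\sigma\rho(G)>0$.

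Suppose first that $\rho$ lies over a critical $\ell$. In (7) we have $\chi(y)=0$, so (4) gives $\sigma(1-\chi(r))\ge0$. By taking powers, this holds for all $r>1$ in $U_\ell$. Lemma 4.1, applied to $\chi$ or $1/\chi$, shows that $\chi=x^p$ on $U_\ell$ with $p\in[-\infty,\infty]$ and $\sigma p\le0$. Here $p\ne0$ because $\rho\ne\rho_\ell$. Blocks of positive valuation contribute nothing to (4), so
$$\rho(G)=\lim_{p'\to p}\frac{Z_{\mathcal A_\ell}(p')-Z_{\mathcal B_\ell}(p')}{Z_{\mathcal A_\ell}(p')+Z_{\mathcal B_\ell}(p')}.$$
By (S3), the quotient has sign $\sigma$ near $p$, and at $p$ itself if $p$ is finite. If $p$ is infinite, the limit is $\pm1$, because the shapes have no common part. In either case $\sigma\rho(G)>0$.

Suppose next that $\rho$ lies over no critical prime and that $\sigma=-1$. Then $\sum\chi(a_i/b)\le1$ for every relation. If $x>1$ has denominator $h$, the relation $x=1+h^{-1}+\dots+h^{-1}$ gives $\chi(x)\ge1$. The relation $2=1+1$ gives $\chi(2)\ge2$. So $\chi=x^p$ with $p\in[1,\infty]$, and $p\ne1$ because $\rho\ne\rho_0$. Then (S1) gives $\rho(G)<0$, where the case $p=\infty$ is handled as before.

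Suppose finally that $\rho$ lies over no critical prime and that $\sigma=1$. Then $\chi$ is subadditive, and Lemma 4.2 applies. If $\chi=x^p$ with $0<p\le1$, then $p<1$, and (S1) gives $\rho(G)>0$. Otherwise $\chi$ is a limit of characters $|x|_\ell^{s_n}x^{-t_n}$, and we may assume that $(s_n,t_n)\to(s,t)\in[0,\infty]^2$. There are three possibilities:

- If $t>0$, the second clause of (S2) gives $\rho(G)>0$.
- If $t=0$ and $s<\infty$, the first clause gives $\rho(G)>0$.
- If $t=0$ and $s=\infty$, then $\rho=\rho_\ell$. So $\ell$ is not critical, and (5) gives $\rho(G)>0$.

In the two remaining cases, we work in the localization $\mathcal O_\rho$ of $\mathcal O$ at $\ker\rho$. It contains $[q]=\xi(q)/\xi(1/q)$ for every $q\in P$, and it contains $[q]^{-1}$ when $\chi(q)\ne0$. Extend $\varphi$ to $J\mathcal O_\rho$ by $\varphi(f/X)=\varphi(f)/\rho(X)$. The extension is well defined and still satisfies $\varphi(Xf)=\rho(X)\varphi(f)$. By Lemma 4.5, $J\mathcal O_\rho$ is $J_0\mathcal O_\rho$ or $J_\ell\mathcal O_\rho$, according to the case. Since $\rho([\mathcal A]+[\mathcal B])>0$, it suffices to prove $\varphi(g)>0$.

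**Case 2: $\rho=\rho_0$.** The ideal $J\mathcal O_\rho$ is generated by the elements $[q]-q$. So
$$\psi(x)=\varphi(1-[x]/x)$$
is a non-zero function on $\Gamma$, and the product rule for $\varphi$ shows that it is additive. Inequality (6) gives $\varphi(k)\ge0$ for every relation, which reads
$$b\,\psi(b)\ge\sum a_i\psi(a_i).$$
Let $x>1$ have denominator $h$. Write $x^e$ as a sum of $\lfloor x^e\rfloor$ ones and fewer than $h^e$ copies of $h^{-e}$. This gives $x^e\psi(x)\ge-|\psi(h)|$ for all large $e$, so $\psi(x)\ge0$. By Lemma 4.1, $\psi=c\log$ with $c>0$. Therefore
$$\varphi(g)=c\,\big(Z_{\mathcal B}'(1)-Z_{\mathcal A}'(1)\big),$$
which is positive by (S1) at $p=1$.

**Case 3: $\rho=\rho_\ell$ with $\ell$ critical.** Write $d=d_\ell$. The ideal $J\mathcal O_\rho$ is generated by $[\ell]^d$ and the elements $[q]-1$ with $q\ne\ell$. Put
$$\tau=\varphi([\ell]^d),\qquad\psi(r)=\varphi([r]-1)\quad(r\in U_\ell).$$
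Then $\psi$ is additive, and $\tau$ and $\psi$ do not both vanish. Moreover, $\varphi([y])=\tau$ if $v_\ell(y)=d$, and $\varphi([y])=0$ if $v_\ell(y)>d$. For the relation (7), inequality (6) becomes
$$n\varphi([y])-\psi(r)\ge0.$$
Taking $j=d$ and $n\to\infty$ gives $\tau\ge0$. Taking $j=d+1$ and passing to powers gives $\psi(r)\le0$ for all $r>1$ in $U_\ell$. So $\psi=-c\log$ with $c\ge0$, and $c+\tau>0$.

Now write each $x$ in the support of $g$ as $\ell^{v_\ell(x)}r_x$ with $r_x\in U_\ell$. Then
$$g=\sum_xg_x[\ell]^{v_\ell(x)}([r_x]-1)+\pi_\ell(g)\big|_{z=[\ell]}.$$
Applying $\varphi$ and using (5), we obtain
$$\varphi(g)=c\,\big(Z_{\mathcal B_\ell}'(0)-Z_{\mathcal A_\ell}'(0)\big)+\gamma_\ell\tau.$$
The coefficient of $c$ is positive by (S3) at $p=0$, and $\gamma_\ell>0$. Hence $\varphi(g)>0$, which completes the proof. ∎

## 5. Discussion

An auxiliary memory can help even when there is no spare room. The shape $(4,4,4,1,1)$ does not embed in $(7,7)$. After tensoring with $(4,3,1)$, the bins $28,28,21,21,7,7$ are filled exactly by
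$$16+12,\quad16+12,\quad16+4+1,\quad12+4+4+1,\quad4+3,\quad4+3.$$
The prime 2 is critical in this example, with $d_2=2$.

Both arithmetic conditions in Theorem 1.3 are needed. The pair $(2,2,2)$ and $(3,3)$ satisfies (S1) and (S3). It violates (S2) at $\ell=2$, by the kind of parity obstruction found in [9].

For (S3), take
$$\lambda(\mathcal A)=(9,2,2,2,2,2,2,1),\qquad\lambda(\mathcal B)=(10,7,5).$$
Here $\lambda(\mathcal A)_{\ge x}\le\lambda(\mathcal B)_{\ge x}$ for all $x$, which implies (S1) because $(x^{p-1}-1)/(p-1)$ is strictly increasing in $x$. At odd primes, the six blocks of size 2 make the ratio in (S2) at least 2. At $\ell=2$, they outweigh the block of size 10 by a factor of at least 6, while
$$1+9^{-t}\ge2\cdot3^{-t}\ge(5/3)^t(5^{-t}+7^{-t}).$$
So (S2) holds. But each shape has two odd parts, and the largest odd part belongs to $\mathcal A$. Thus (S3) fails for large $p$.

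The bounded term in Theorem 1.1 cannot be dropped in general. Kim and Lee [9] give a pair with $R=1$ and $\mathcal A$ not rectangular for which $\mathcal A^{\otimes N}$ never embeds in $\mathcal B^{\otimes N}$. We have not determined the bounded term exactly.

Finally, the proof of Theorem 1.3(b) gives no bound on the size of the auxiliary memory. It would be useful to have such a bound in terms of the two shapes.
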